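# Approximating the Weakest Assumptions, in Hausdorff Dimension, for Distributed LTL Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unrealizable specification is commonly repaired by adding an assumption on the environment. Cavezza, Alrajeh and György proposed ranking candidate assumptions by their Hausdorff dimension. We study the optimization problem behind this ranking: among *all* assumptions on the inputs that make a specification realizable, find one of largest dimension. For every satisfiable LTL formula $\phi$ and every synchronous distributed architecture, we show that the optimum is attained. An assumption within any $\varepsilon>0$ of it can be computed, together with a finite-state controller. This holds even for architectures whose realizability problem is undecidable, and it needs no determinization. The computed assumption is an initial condition and an invariant with nested next operators, of size $2^{O(|\phi|/\varepsilon)}$ for a fixed architecture. We also classify all fixed architectures, for specifications that may mention every variable. Approximating the optimal dimension, with $1/\varepsilon$ in unary, is PSPACE-complete if all processes that the environment can influence read the same inputs, and NEXPTIME-complete otherwise. Deciding whether a given assumption is exactly optimal is 2EXPTIME-complete if every process reads every input, and undecidable otherwise.

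## 1 Introduction

Reactive synthesis asks for a controller that meets a specification whatever the environment does [21]. Often there is none, because the specification allows the environment too much. The designer then adds an assumption, and would like it to be as weak as possible [1,13].

Implication cannot tell which assumption this is. Consider two devices that share a bus, each with its own local arbiter. Whenever there are requests, exactly one requesting device must be granted the bus at once. If the arbiters cannot communicate, this is unrealizable. It becomes realizable if the devices never request together. It also becomes realizable if the first device never requests alone. Neither assumption implies the other, and their disjunction is $\mathit{true}$.

To compare such assumptions, Cavezza, Alrajeh and György [12] measure the Hausdorff dimension of the set of behaviours that each allows. They use it to rank candidates produced by refinement heuristics for GR(1) specifications. A ranking does not say how far the best candidate is from the best possible assumption, or how to find the latter. Their computation also needs deterministic automata, and they leave approximation on nondeterministic automata as future work.

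Finding the best assumption looks harder than synthesis, since $\mathit{true}$ is the best assumption exactly when the specification is realizable. Realizability of linear temporal logic (LTL) is 2EXPTIME-complete for one fully informed process [21,24], and undecidable for two processes with independent inputs [22].

We show that both obstacles disappear when an arbitrarily small loss of dimension is allowed. For every synchronous architecture, a nearly weakest assumption and a controller for it can be computed from a nondeterministic Büchi automaton. The guarantee is relative to all assumptions and all controllers, including non-regular assumptions and controllers with infinite memory. We then determine, for each architecture, the complexity of approximating the optimum and of recognizing it exactly.

The main idea is to prescribe the state of the automaton once every $b$ steps. At those times there is no nondeterminism to resolve, and every process knows the state without communicating. The problem therefore splits into independent problems of length $b$. For an automaton with $n$ states, the best prescription loses at most $O(\log n/b)$ in dimension. For LTL, windows of polynomial length are thus enough.

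Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 defines the problem and states the two main theorems. Sec. 5 constructs the assumptions, Sec. 6 establishes the complexity of approximation, and Sec. 7 concludes. The proofs about exact optimality are in the appendix.

## 2 Related Work

The closest work is [12], which evaluates the dimension of a given formula. It builds on the dimension theory of regular $\omega$-languages [20]. Block Gorman and Schulz [7] express the dimension of a Büchi automaton's language through the loops at its accepting states. We use loops in the same way. These works do not optimize over controllers.

Several methods compute assumptions that are weak in other senses. Chatterjee, Henzinger and Jobstmann [13] minimize sets of forbidden and fair edges in a game graph. Brenguier [10] studies assumptions that are maximal under inclusion. Alur, Moarref and Topcu [1] derive candidates from counterstrategies. Dimitrova, Finkbeiner and Torfah [15] synthesize controllers that are correct on a given fraction of the input lassos of bounded length. None of these methods bounds the distance to the largest dimension.

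The entropy games of Asarin et al. [3] optimize the growth rate of a set of plays on an explicit arena, with perfect information and no acceptance condition. We use their results for the exact problem under full information. When the controller observes nothing, the analogous quantity is the joint spectral radius. It can be approximated [8], but exact comparison with a threshold is undecidable [9]. Our Theorem 3 is modelled on the classical comparison between the spectral radius of a nonnegative matrix and its largest geometric cycle mean (see [18]). It extends that comparison to nondeterministic specifications and distributed controllers.

One could instead maximize the probability of the assumption. Under partial observation that optimum cannot be approximated by any algorithm [19], so the choice of dimension matters. Finite-horizon decentralized control is NEXPTIME-hard, also approximately [6,23]. Our lower bound has to hold for every fixed architecture outside the PSPACE class, including those where one process sees everything the other writes. It combines the theorem of Babai, Fortnow and Lund [4] with a one-time pad, a device that Finkbeiner and Schewe [17] used to prove undecidability.

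## 3 Preliminaries

**Languages and Automata.** Let $\mathcal X\neq\emptyset$ and $\mathcal Y$ be disjoint finite sets of Boolean *inputs* and *outputs*. Put $\Sigma=2^{\mathcal X\cup\mathcal Y}$, $\Gamma=2^{\mathcal X}$ and $r=\#\Gamma$. The projection of a word $w$ over $\Sigma$ to $\Gamma$ is written $w_{\mathcal X}$.

A nondeterministic Büchi automaton (NBA) accepts the $\omega$-words that label a path from an initial state visiting accepting states infinitely often. We write $p\xrightarrow{w}q$ if the finite word $w$ labels some path from $p$ to $q$. An *accepting loop* at $q$ is a nonempty path from $q$ to $q$ through an accepting state. A state is *live* if it is reachable from an initial state and has an accepting loop. If one state of a strongly connected component (SCC) is live, then all are.

**Hausdorff Dimension.** For $A\subseteq\Gamma^\omega$, $\dim A$ is the infimum of the $s\ge0$ for which $\sum_{u\in U}r^{-s|u|}$ can be made arbitrarily small by sets $U\subseteq\Gamma^*$ with $A\subseteq U\Gamma^\omega$. It lies in $[0,1]$, and $\dim\emptyset=0$. We use three standard facts [16,20].

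- **(D1)** Dimension is monotone, $\dim(uA)=\dim A$ for $u\in\Gamma^*$, and the dimension of a countable union is the supremum of the dimensions.
- **(D2)** If $A\ne\emptyset$ has $p_k$ prefixes of length $k$, then $\dim A\le\liminf_k\frac1k\log_rp_k$.
- **(D3)** If the sets $C_i\subseteq\Gamma^{t_i}$ are nonempty, $t_i\ge1$, and $t_{k+1}=o(t_1+\dots+t_k)$, then
$$\dim(C_1C_2\cdots)=\liminf_k\frac{\sum_{i\le k}\log_r\#C_i}{\sum_{i\le k}t_i}.$$

The lower bound in (D3) is the mass distribution principle, applied to independent uniform choices from the $C_i$. For nonempty $C\subseteq\Gamma^t$ we put $\operatorname{rate}(C)=\frac1t\log_r\#C$, so that $\dim C^\omega=\operatorname{rate}(C)$.

**Linear Temporal Logic.** We use LTL with the operators $\mathsf X,\mathsf F,\mathsf G,\mathsf U$, and write $L(\phi)$ for the language of $\phi$. The language of a formula used as an assumption on the inputs is taken over $\Gamma$. Every $\phi$ has an NBA with $2^{O(|\phi|)}$ states. Its states have $O(|\phi|)$ bits, and its transitions, initial states and accepting states can be recognized in polynomial time [26].

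A *lookahead invariant* is a formula $B^{\mathit{init}}\wedge\mathsf GB^{\mathit{inv}}$, where both $B$'s are Boolean combinations of formulae $\mathsf X^ia$ with $a\in\mathcal X$. This is the shape of a GR(1) assumption without fairness conditions, except that $\mathsf X$ may be nested and may occur in the initial condition. For a word or a set $U$ of words of equal length, $\langle U\rangle$ denotes a Boolean combination of shifted variables saying that the current suffix begins with a word of $U$.

**Architectures and Controllers.** We use the synchronous model of [17,22]. An *architecture* consists of $\mathcal X$, $\mathcal Y$ and a nonempty finite set of processes. Each process *owns* a nonempty set of outputs, and these sets partition $\mathcal Y$. Each process *reads* some subset of $\mathcal X\cup\mathcal Y$. The architecture is fixed throughout, and constants in $O(\cdot)$ may depend on it. Specifications may mention all variables.

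At each step a process sets its outputs as a function of its *view*. The view consists of the present and past values of the inputs it reads, the past values of the outputs it reads, and the number of elapsed steps. A *controller* $f$ gives such a function for every process. On a finite or infinite input word $u$ it produces a trace $f[u]$ over $\Sigma$ with $f[u]_{\mathcal X}=u$.

**Lemma 1.** *In every architecture:*

*(a) For every controller $f$ and $u\in\Gamma^*$ there is a controller $f_u$ with $f[uv]=f[u]\,f_u[v]$ for all $v$.*

*(b) For all controllers $g_1,g_2,\dots$ and lengths $t_1,t_2,\dots$ there is a controller $f$ with $f[u_1u_2\cdots]=g_1[u_1]\,g_2[u_2]\cdots$ whenever $|u_i|=t_i$.*

*(c) For every word $w$ over $\Sigma$ there is a controller $f$ with $f[w_{\mathcal X}]=w$.*

*Proof.* For (a), each process acts as if it had already seen its part of $f[u]$. For (b), each process discards its view and switches to the next controller at the prescribed times. For (c), each process writes its part of $w$. ∎

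## 4 Problem Statement

**Definition 1 (Weakest assumption).** An *assumption* is any set $A\subseteq\Gamma^\omega$. It is *sufficient* for $L\subseteq\Sigma^\omega$ if some controller $f$ satisfies $f[x]\in L$ for all $x\in A$. Put
$$W(L)=\sup\{\dim A : A\text{ is sufficient for }L\},\qquad W(\phi)=W(L(\phi)).$$
A sufficient $A$ is *weakest* if $\dim A=W(L)$. It is *$\varepsilon$-weakest* if $\dim A\ge W(L)-\varepsilon$.

Equivalently, $W(L)=\sup_f\dim\operatorname{Win}(f)$, where $\operatorname{Win}(f)=\{x: f[x]\in L\}$.

*Remark 1.* In [12] dimension is taken over all variables. For a nonempty assumption on the inputs, that value is $(\#\mathcal X\cdot\dim A+\#\mathcal Y)/(\#\mathcal X+\#\mathcal Y)$, so the ranking is the same. The measure of [12] also has a second component, which breaks ties in favour of assumptions whose fairness conditions exclude less. The assumptions we construct have no fairness conditions.

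Definition 1 also covers the refinement of a specification $\phi^{\mathcal E}\to\phi^{\mathcal S}$ by a formula $\psi$ that may mention outputs. Suppose $f$ realizes $(\phi^{\mathcal E}\wedge\psi)\to\phi^{\mathcal S}$. The inputs left to the environment are those $x$ with $f[x]\models\phi^{\mathcal E}\wedge\psi$, and they form a sufficient assumption for $\phi^{\mathcal E}\wedge\phi^{\mathcal S}$. Conversely, every such assumption is a refinement. Hence $W(\phi^{\mathcal E}\wedge\phi^{\mathcal S})$ is the most freedom that a refinement can leave.

The next example shows that some loss is unavoidable if the assumption is to be a formula.

*Example 1.* One process reads the only input $a$ and owns $y$. Let $\phi=\mathsf{GF}y\wedge\mathsf G(y\to\mathsf X\neg a)$. The assumption that $a$ is false at steps $2,4,8,\dots$ is sufficient, and has dimension $1$ by (D3).

No regular assumption is weakest. A sufficient one is contained in $\operatorname{Win}(f)$ for some finite-state $f$ [11]. That set has a deterministic Büchi automaton which stores the state of $f$ and the last value of $y$, and accepts when $y$ was true. Its accepting states have no transition on $a$. So every live SCC has spectral radius below $2$, and $\dim\operatorname{Win}(f)<1$ by [7,20]. ∎

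Two properties of the architecture govern the complexity.

**Definition 2 (Uniform and fully informed architectures).** The *informed* processes form the least set containing every process that reads an input or an output of an informed process. An architecture is *uniform* if all informed processes read the same set of inputs. It is *fully informed* if every process reads every input.

A single process is uniform, however little it observes. The two local arbiters of Sec. 1 are not uniform. Neither is a pipeline whose second process reads only the outputs of the first.

From now on, $1/\varepsilon$ is a positive integer.

**Theorem 1.** *Fix any architecture, and let $\phi$ be a satisfiable LTL formula.*

*(i) There is a weakest assumption for $\phi$ that is a closed set.*

*(ii) From $\phi$ and $\varepsilon$ one can compute a lookahead invariant that is an $\varepsilon$-weakest assumption, and a finite-state controller witnessing its sufficiency. Both have size $2^{O(|\phi|/\varepsilon)}$. If the architecture is uniform, the computation takes time $2^{O(|\phi|/\varepsilon)}$.*

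We consider two decision problems.

- **Approximation.** The input is an LTL formula $\phi$, a rational $\theta\ge0$, and $1/\varepsilon$ in unary. Accept if $W(\phi)\ge\theta+\varepsilon$, and reject if $W(\phi)\le\theta$. Either answer is allowed in between.
- **Optimality.** The input is an LTL formula $\phi$ and an LTL formula $\psi$ over $\mathcal X$. Decide whether $L(\psi)$ is a weakest assumption for $\phi$.

**Theorem 2.** *For each fixed architecture, the two problems have the following complexity.*

| Architecture | Approximation | Optimality |
|---|---|---|
| fully informed | PSPACE-complete | 2EXPTIME-complete |
| uniform, not fully informed | PSPACE-complete | undecidable |
| not uniform | NEXPTIME-complete | undecidable |

*Undecidability holds even when $\psi$ is known to be sufficient.*

## 5 Weakest Assumptions of LTL Formulae

In this section $L\neq\emptyset$ is accepted by an NBA with $n$ states. We first bound $W(L)$ by a quantity that depends only on windows of $b$ steps (Sec. 5.1). We then show that the optimum is attained (Sec. 5.2), express nearly optimal assumptions in LTL (Sec. 5.3), and compute them (Sec. 5.4).

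### 5.1 Window Graphs

**Definition 3 (Window graph).** For $b\ge1$ and states $p,q$ let
$$N_b(p,q)=\max_f\ \#\{u\in\Gamma^b : p\xrightarrow{f[u]}q\},$$
where $f$ ranges over the controllers of the architecture. The vertices of the graph $G_b$ are the live states. It has an edge $(p,q)$ of weight $\frac1b\log_rN_b(p,q)$ whenever $p$ and $q$ lie in the same SCC and $N_b(p,q)\ge1$. Let $\lambda_b$ be the largest mean weight of a cycle in $G_b$.

Repeating an accepting loop $b$ times and applying Lemma 1(c) shows that $G_b$ has a cycle. All weights lie in $[0,1]$, and $\lambda_b$ is attained by a simple cycle, which we call *optimal*. Note that $N_b$ counts input words, however many paths each of them has.

A *loop set at $q$* is a nonempty set $C\subseteq\Gamma^t$ together with a controller $g$ such that $g[u]$ labels an accepting loop at $q$ for every $u\in C$. If $\alpha$ labels a path from an initial state to $q$, then $\alpha_{\mathcal X}C^\omega$ is sufficient for $L$, by Lemma 1(b,c).

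**Lemma 2.** *Let $q$ lie on an optimal cycle of $G_b$, and let $k\ge1$. There is a loop set $C\subseteq\Gamma^t$ at $q$ with $k\le t\le knb+2n$ and $\operatorname{rate}(C)\ge\lambda_b-2n/k$.*

*Proof.* Let the cycle be $q=q_0,q_1,\dots,q_\ell=q$, with $\ell\le n$. Choose a controller $g_i$ attaining $N_b(q_{i-1},q_i)$, and let $U_i\subseteq\Gamma^b$ be the set of words counted for it. Let $\beta$ label an accepting loop at $q$ with $|\beta|\le2n$. Put
$$C=(U_1\cdots U_\ell)^k\,\beta_{\mathcal X}.\tag{1}$$
The controller runs through $g_1,\dots,g_\ell$ a total of $k$ times and then writes the outputs of $\beta$. This is a loop set with $t=k\ell b+|\beta|$ and $\log_r\#C=k\ell b\lambda_b$. Its rate is $\lambda_b(1-|\beta|/t)\ge\lambda_b-2n/k$. ∎

The next theorem says that no controller can do much better than these periodic ones.

**Theorem 3.** *For every architecture and every $b\ge1$,*
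$$\lambda_b\ \le\ W(L)\ \le\ \lambda_b+\frac{\log_rn}{b}.$$

*Proof.* The lower bound follows from Lemma 2, (D1) and (D3) by letting $k\to\infty$.

For a controller $g$, let $E(g)$ be the set of $x\in\Gamma^\omega$ such that $g[x]$ labels an infinite path inside a live SCC. Every accepting run eventually stays in a live SCC. Hence, for every controller $f$,
$$\operatorname{Win}(f)\subseteq\bigcup_{u\in\Gamma^*}u\,E(f_u).$$
By (D1), it suffices to bound $\dim E(g)$ for an arbitrary controller $g$.

Let $v_1\cdots v_k$, with $|v_i|=b$, be a prefix of a word in $E(g)$. Recording the state of its path every $b$ steps gives a walk $q_0,\dots,q_k$ in $G_b$ such that
$$q_{i-1}\xrightarrow{\,g_{v_1\cdots v_{i-1}}[v_i]\,}q_i\qquad(1\le i\le k).\tag{2}$$
Now fix the walk. For each choice of $v_1,\dots,v_{i-1}$, the residual $g_{v_1\cdots v_{i-1}}$ is a controller of the same architecture. So at most $N_b(q_{i-1},q_i)$ words $v_i$ satisfy the $i$-th condition in (2). The walk therefore accounts for at most $\prod_iN_b(q_{i-1},q_i)$ prefixes.

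A walk decomposes into cycles and a path with fewer than $n$ edges. Its total weight is thus at most $k\lambda_b+n$, and the product is at most $r^{b(k\lambda_b+n)}$. There are at most $n^{k+1}$ walks. Hence $E(g)$ has at most $n^{k+1}r^{b(k\lambda_b+n)}$ prefixes of length $kb$, and (D2) gives the upper bound. ∎

*Example 2.* Let local arbiter $i$ read only $\mathit{req}_i$ and own $\mathit{gr}_i$. The specification of Sec. 1 is
$$\mathsf G\Big(\neg(\mathit{gr}_1\wedge\mathit{gr}_2)\wedge\bigwedge_i(\mathit{gr}_i\to\mathit{req}_i)\wedge\big((\mathit{req}_1\vee\mathit{req}_2)\to(\mathit{gr}_1\vee\mathit{gr}_2)\big)\Big).$$
It has a one-state NBA, so Theorem 3 is exact. Arbiters that serve both single requests must collide on the double request, so $N_1=3$ and $W=\log_43$. Both assumptions of Sec. 1 are therefore weakest. ∎

### 5.2 Attaining the Optimum

*Proof of Theorem 1(i).* By Theorem 3, $\lambda_b\to W(L)$. Some state $q$ lies on an optimal cycle of $G_b$ for infinitely many $b$. By Lemma 2, there are loop sets $C_j\subseteq\Gamma^{t_j}$ at $q$ whose rates tend to $W(L)$. Let $\alpha$ lead from an initial state to $q$, put $k_j=j\,t_{j+1}$, and let
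$$A=\alpha_{\mathcal X}\,C_1^{k_1}C_2^{k_2}C_3^{k_3}\cdots.$$
This set is closed, and it is sufficient by Lemma 1(b,c). Each copy of $C_j$ is preceded by at least $(j-1)t_j$ letters, so (D3) applies. The quotients in (D3) are weighted averages of the rates, and they tend to $W(L)$. ∎

### 5.3 From Loop Sets to Invariants

The assumption $\alpha_{\mathcal X}C^\omega$ may involve counting modulo $t$, which LTL cannot do. We pass to a subset whose words carry a recognizable marker, as is customary in symbolic dynamics. The marker must itself be made of words of $C$.

**Lemma 3.** *Let $u\in\Gamma^*$ and $\emptyset\ne C\subseteq\Gamma^t$. There is a lookahead invariant $\psi$ with $\emptyset\neq L(\psi)\subseteq uC^\omega$ and $\dim L(\psi)\ge\operatorname{rate}(C)-5/t$. It can be built in polynomial time from $u$, the formula $\langle C\rangle$, and $\min(2,\#C)$ distinct words of $C$.*

*Proof.* If $C=\{c\}$, take $\psi=\langle uc\rangle\wedge\mathsf G\,\mathsf X^{|u|}\bigwedge_{a\in\mathcal X}(a\leftrightarrow\mathsf X^ta)$.

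Otherwise choose distinct $c_0,c_1\in C$. Put $m=c_0c_0c_0c_1$ and $T=(t+4)t$, and let
$$\psi=\langle um\rangle\wedge\mathsf G\,\mathsf X^{|u|}\big(\langle m\rangle\to(\langle C^{t+4}\rangle\wedge\mathsf X^T\langle m\rangle)\big).$$
By induction, a model of $\psi$ has an occurrence of $m$ at every offset $|u|+iT$. Hence $L(\psi)\subseteq uC^\omega$.

A *frame* is a word $mv_1\cdots v_t$ with $v_i\in C$, $v_1\neq c_1$ and $v_{i+1}\neq v_i$. We claim that, in an infinite concatenation of frames, $m$ occurs only at the starts of frames. Divide the concatenation into blocks of length $t$. Call a position a *break* if its letter differs from the letter $t$ positions earlier. The first break of $m$ is at position $3t+e$ for some $1\le e\le t$.

Suppose $m$ occurs at offset $s$. Its first $3t$ letters have period $t$ and contain two consecutive whole blocks, so these two blocks are equal. The first break after them is at position $s+3t+e$. On the other hand, the second of two equal consecutive blocks is always one of the three initial copies of $c_0$ in some frame. If that frame starts at offset $s'$, the first break after the two blocks is at position $s'+3t+e$. So $s=s'$, which proves the claim.

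Consequently, $u$ followed by any infinite concatenation of frames satisfies $\psi$. There are $(\#C-1)^t$ frames, and $\log_r(\#C-1)\ge\log_r\#C-1$. By (D1) and (D3),
$$\dim L(\psi)\ge\frac{\log_r(\#C-1)}{t+4}\ge\frac{t\operatorname{rate}(C)-1}{t+4}\ge\operatorname{rate}(C)-\frac5t.\qquad∎$$

### 5.4 Computing the Assumption

The first $b$ steps of a controller are described by a table of size $2^{O(b)}$. So in every architecture, $N_b(p,q)$ and a controller attaining it can be found by exhaustive search. Uniform architectures allow a better method.

**Lemma 4.** *In a uniform architecture, $N_b(p,q)$ and a controller attaining it can be computed in time $2^{O(b)}n^{O(1)}$. For the NBA of an LTL formula $\phi$, the number $N_b(p,q)$ can be computed in space polynomial in $b$ and $|\phi|$.*

*Proof.* Let $Z$ be the set of inputs read by the informed processes, with $Z=\emptyset$ if there are none. The uninformed processes read only outputs of uninformed processes, so they produce a fixed sequence $y^0$. By induction on time, all other outputs are functions of the history of $Z$. Conversely, every informed process sees that history, so all such functions can be implemented. Therefore
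$$N_b(p,q)=\max_{y^0}\ \sum_{z_1}\max_{y_1}\cdots\sum_{z_b}\max_{y_b}\ \sum_{h}\ \big[\,p\xrightarrow{w}q\,\big].$$
Here $z_i$ and $y_i$ are the values at step $i$ of $Z$ and of the informed processes' outputs. The sequence $h$ gives the remaining inputs at all $b$ steps, and $w$ is the word assembled from these values. The bracket is $1$ if its condition holds and $0$ otherwise. Depth-first evaluation meets both resource bounds, and the maximizing choices define the controller. ∎

*Proof of Theorem 1(ii).* Take an NBA for $\phi$ with $n=2^{O(|\phi|)}$ states. Put
$$b=\max\big(1,\lceil2\log_r(n)/\varepsilon\rceil\big),\qquad k=2(2n+5)/\varepsilon.$$
Compute all $N_b(p,q)$. An optimal cycle can then be found in time polynomial in $n$ and $b$, by dynamic programming on products of these integers. Apply Lemma 2 to a state $q$ on this cycle. Then apply Lemma 3 with $u=\alpha_{\mathcal X}$, where $\alpha$ labels a shortest path from an initial state to $q$. The resulting $\psi$ is sufficient. Since $t\ge k$, Theorem 3 gives
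$$\dim L(\psi)\ge\lambda_b-\frac{2n+5}{k}\ge W(\phi)-\varepsilon.$$

By (1), $\langle C\rangle$ can be written by listing each $U_i$ at its offsets, followed by $\beta_{\mathcal X}$. Its size is polynomial in $t$ and $r^b$. The words needed by Lemma 3 can be read off (1) as well. Each process needs only its position in $\alpha$ or in the current loop, and its view of the current window of $b$ steps. All these sizes are $2^{O(|\phi|/\varepsilon)}$. For uniform architectures, Lemma 4 gives the same bound on the time. ∎

*Remark 2.* If the specification is an NBA and the architecture is uniform, the same argument approximates $W(L)$ within $\varepsilon$ in time $(2n)^{O(1/\varepsilon)}$. When $L$ ignores the outputs, $W(L)$ is the dimension of $L$ over $\Gamma$. This special case gives the approximation on nondeterministic automata asked for in [12].

## 6 Complexity of Approximation

We now prove the Approximation column of Theorem 2. The Optimality column is proved in Appendices A and B.

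**Upper bounds.** Choose $b=O(|\phi|/\varepsilon)$ with $(1+\log_rn)/b<\varepsilon$. Replace each weight of $G_b$ by $\frac1b\lfloor\log_rN_b(p,q)\rfloor$, and let $\lambda'_b$ be the resulting largest cycle mean. By Theorem 3,
$$W(\phi)-\varepsilon<\lambda'_b\le W(\phi).$$
It therefore suffices to accept if some closed walk of length at most $n$ has mean weight above $\theta$. If $\phi$ is unsatisfiable, no state is live and the instance is correctly rejected.

In a uniform architecture, guess a state and check that it is live. Then guess a closed walk from it edge by edge, keeping its length and total weight in binary. The states of a closed walk automatically lie in one SCC. By Lemma 4 all this takes polynomial space, so the problem is in PSPACE by Savitch's theorem.

In an arbitrary architecture, guess the whole walk and a $b$-step controller for each edge. Count the successful input words for each controller, and use these counts in place of $N_b$. The counts never exceed $N_b$, and they equal it for the right guess. This takes nondeterministic exponential time.

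**PSPACE-hardness.** Satisfiability of LTL with one variable is PSPACE-hard [14]. Take that variable to be an output. If $\phi$ is satisfiable, its owner can write a model, so $W(\phi)=1$. Otherwise $W(\phi)=0$.

**NEXPTIME-hardness.** We first show how to turn a game of bounded length into an LTL formula. For $R\subseteq\Sigma^t$, put
$$\operatorname{val}(R)=\max_f\#\{u\in\Gamma^t:f[u]\in R\}.$$

**Lemma 5.** *From a Boolean circuit for $R\subseteq\Sigma^t$ one can compute, in polynomial time, a polynomially bounded $T$ and an LTL formula $\phi_R$ with $W(\phi_R)=\frac1T\log_r\max(1,\operatorname{val}(R))$.*

*Proof.* Fix an input $a$, and write $\mathtt1$ and $\mathtt0$ for the letters $\{a\}$ and $\emptyset$. Let $\gamma(w)\in\{\mathtt0,\mathtt1\}^*$ list the values of the gates of the circuit on $w$. Let $s$ be $t$ plus the number of gates, put $T=2s+3$, and define
$$\hat R=\{\mathtt1^{s+1}\,\mathtt0\,w\,\gamma(w)\,\mathtt0 : w\in R\}\subseteq\Sigma^T.$$
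There is a formula $\langle\hat R\rangle$ of polynomial size, since it can check each gate separately. With $\mu=\bigwedge_{i=0}^{s}\mathsf X^ia$, put
$$\phi_R=\mu\wedge\mathsf G\big(\mu\to(\langle\hat R\rangle\wedge\mathsf X^T\mu)\big).\tag{3}$$
In a word of $\hat R^\omega$, the formula $\mu$ holds exactly at the starts of the blocks. Hence $L(\phi_R)=\hat R^\omega$. This settles the case $R=\emptyset$, so assume $R\ne\emptyset$.

The prefix $\mathtt1^{s+1}\mathtt0$ is fixed, and everything after $w$ is determined by $w$. So $\operatorname{val}(\hat R)=\operatorname{val}(R)\ge1$, by Lemma 1. By Lemma 1(a), every set $\operatorname{Win}(f)$ has at most $\operatorname{val}(R)^k$ prefixes of length $kT$. Repeating an optimal controller gives a sufficient assumption $C^\omega$ with $C\subseteq\Gamma^T$ and $\#C=\operatorname{val}(R)$. Now apply (D2) and (D3). ∎

**Lemma 6.** *An architecture that is not uniform has processes $P,P'$, an input $a$ and a variable $c$ such that $P$ reads $a$, $P'$ reads $c$ but not $a$, and $c$ is an input or an output of $P$.*

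*Proof.* Suppose every informed process reads some input. Then two of them read different nonempty sets of inputs. Name them so that $P$ reads an input $a$ that $P'$ does not, and let $c$ be any input read by $P'$.

Otherwise, among the informed processes that read no input, let $P'$ be one with a shortest chain of reads back to an input. It reads an output $c$ of a process $P$ that reads some input $a$. ∎

We use the following form of the theorem of Babai, Fortnow and Lund ([4]; see also [2, Ch. 11]). Every language in NEXPTIME has a probabilistic polynomial-time verifier with access to a Boolean oracle. On a positive instance, some oracle is accepted with probability $1$. On a negative instance, every oracle is accepted with probability at most $1/2$.

Fix an instance. By padding, the verifier tosses exactly $m$ coins and asks exactly $k$ queries, all of the same length, where $k$ is a power of two. Take $P,P',a,c$ from Lemma 6, and let $y$ and $y'$ be outputs of $P$ and $P'$. The words of $R$ consist of five consecutive phases. In each phase one variable carries a bit string, one bit per step, and all other variables are false.

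1. The variable $a$ carries coin tosses $\tau\in\{0,1\}^m$ and a pad $s\in\{0,1\}^k$.
2. The variable $y$ carries a string $e\in\{0,1\}^k$.
3. The variable $a$ carries an index $j\in\{1,\dots,k\}$.
4. The variable $c$ carries a query $z$.
5. The variable $y'$ carries one bit $o$.

Run the verifier with coins $\tau$, answering its queries with the successive bits of $e\oplus s$. The word belongs to $R$ if this run accepts, its $j$-th query is $z$, and $o=(e\oplus s)_j$. A circuit for $R$ can be built in polynomial time.

Under a fixed controller, $(\tau,s)$ determines the string $e=e(\tau,s)$ written in phase 2 of a word of $R$. Together with $j$, it determines $z$. So each triple $(\tau,s,j)$ is carried by at most one input word whose trace lies in $R$. Call the triple *successful* if there is such a word.

*Positive instances.* Let $\pi$ be an oracle that is always accepted. Process $P$ writes $e$ so that $e\oplus s$ is the sequence of answers of $\pi$ on coins $\tau$. If $P$ owns $c$, it also writes the $j$-th query in phase 4. Otherwise, consider the input word that carries this query on $c$. Process $P'$ reads $z$ and writes $\pi(z)$. Every triple is successful, so $\operatorname{val}(R)=2^{m+k}k$.

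*Negative instances.* Fix any controller. Since $P'$ does not read $a$, its view at the last step of a word of the above format is determined by $e$ and $z$. Let $\pi_e(z)$ be the bit it writes on that view. This defines an oracle $\pi_e$ for each $e$.

Call $(\tau,s)$ *perfect* if $(\tau,s,j)$ is successful for all $j$. Let $(\tau,s)$ be perfect and $e=e(\tau,s)$. Every bit of $e\oplus s$ then agrees with $\pi_e$ on the corresponding query. By induction on $j$, the string $e\oplus s$ is the answer sequence of the verifier with coins $\tau$ and oracle $\pi_e$, and that run accepts. In particular, $\tau$ and $e$ determine $s$.

Thus $(\tau,s)\mapsto(\tau,e(\tau,s))$ maps the perfect pairs injectively to pairs $(\tau,e)$ such that $\pi_e$ is accepted on coins $\tau$. By soundness of the verifier, there are at most $2^k\cdot2^{m-1}$ of the latter. So at least half of the pairs $(\tau,s)$ fail for some $j$, and
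$$\operatorname{val}(R)\le2^{m+k}k\Big(1-\frac1{2k}\Big).$$

Apply Lemma 5, and put
$$\varepsilon=\frac1{2kT\,\#\mathcal X},\qquad\theta=\frac{m+k+\log_2k}{T\,\#\mathcal X}-\varepsilon.$$
Positive instances give $W(\phi_R)=\theta+\varepsilon$. Since $-\log_2(1-\delta)\ge\delta$ for $0\le\delta<1$, negative instances give $W(\phi_R)\le\theta$. The number $\theta$ is rational and $1/\varepsilon$ is polynomially bounded, which completes the reduction. ∎

## 7 Conclusion

Hausdorff dimension was proposed as a way of comparing assumptions. We have shown that it can also be optimized, to any accuracy and in every synchronous architecture. Approximation needs only polynomial space for uniform architectures and is NEXPTIME-complete for all others. Exact optimality is decidable precisely under full information.

The guarantee concerns dimension only, which ignores restrictions on finite prefixes and on sparse sets of steps. The computed formula can be exponentially long, and it need not be $\mathit{true}$ when the specification is realizable. The value $W(\phi)$ is still useful when shorter assumptions are wanted, since it tells how much dimension a candidate gives away. A natural next step is to find short assumptions that are close to the optimum whenever they exist.

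# Appendix

We write $\rho(M)$ for the spectral radius of a matrix. Both proofs use the identity $\rho(M)=\limsup_{k}(\operatorname{tr}M^k)^{1/k}$ for nonnegative $M$.

## A Proof of Theorem 2: Undecidability of Optimality

The joint spectral radius of a finite set $\{M_\sigma\}$ of square matrices is
$$\hat\rho=\lim_{k\to\infty}\max_{\sigma_1,\dots,\sigma_k}\|M_{\sigma_1}\cdots M_{\sigma_k}\|^{1/k}.$$
It equals the supremum of $\rho(M_{\sigma_1}\cdots M_{\sigma_k})^{1/k}$ over all products [5]. For nonnegative rational matrices, it is undecidable whether $\hat\rho\le1$ [9].

Given such matrices, multiply them by a common denominator $K$, and append to each a $1\times1$ diagonal block with entry $K$. From now on $M_\sigma$ denotes the resulting $d\times d$ integer matrices, and $\hat\rho$ their joint spectral radius. Then $\hat\rho\ge K\ge1$, and it is undecidable whether $\hat\rho=K$.

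Suppose some process $P$ does not read the input $a$, and let $y$ be an output of $P$. Use the letters $\mathtt0,\mathtt1$ of Lemma 5, and take $s$ large enough. A *block* is a word $\mathtt1^{s+1}\mathtt0\,w\,\mathtt0$ of length $T=2s+3$. In $w$, the variable $a$ carries the binary code of a triple $(i,j,h)$, the variable $y$ carries the code of an index $\sigma$, and all other variables are false. We require $1\le h\le M_\sigma(i,j)$.

Let $\phi$ say that the trace is a sequence of blocks in which the $j$ of each block equals the $i$ of the next. This can be written as in (3), with a lookahead of two blocks. We claim that
$$W(\phi)=\tfrac1T\log_r\hat\rho.$$

Fix a controller $f$. On traces satisfying $\phi$, all variables other than $a$ and $y$ are false. Since $P$ does not read $a$, induction on time shows that $y$ takes the same values on all traces of $f$ that satisfy $\phi$. These traces therefore share one sequence $\sigma_1,\sigma_2,\dots$ of indices. The number of prefixes of $\operatorname{Win}(f)$ of length $kT$ is at most the sum of the entries of $M_{\sigma_1}\cdots M_{\sigma_k}$. Now (D2) gives the upper bound.

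Conversely, let $M=M_{\sigma_1}\cdots M_{\sigma_k}$ satisfy $M(i,i)\ge1$, and let $P$ write $\sigma_1,\dots,\sigma_k$ periodically. There are $M(i,i)$ input words of $k$ blocks that lead from $i$ back to $i$. If $C$ is their set, then $C^\omega$ is sufficient, so $W(\phi)\ge\frac1{kT}\log_rM(i,i)$. Applying this to the powers of $M$ gives $W(\phi)\ge\frac1{kT}\log_r\rho(M)$ for every product $M$ of length $k$ with $\rho(M)>0$. Taking the supremum proves the claim.

Finally, let $\psi$ say that the input is the projection of a sequence of blocks with $i=j=d$ and $1\le h\le K$. This is again a formula of the form (3), now over $\mathcal X$. It is sufficient, since $P$ may write any fixed index, and $\dim L(\psi)=\frac1T\log_rK$. So it is weakest if and only if $\hat\rho=K$. ∎

## B Proof of Theorem 2: Optimality under Full Information

In a fully informed architecture, the outputs can be any function of the present and past inputs. Sufficiency of $\psi$ is therefore ordinary realizability of $\psi\to\phi$, which is in 2EXPTIME [21]. It remains to compare $W(\phi)$ with $\dim L(\psi)$.

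We use the following results [3, Eq. (2), Lemma 17, Theorem 18]. Consider a set of nonnegative rational square matrices obtained by choosing each row independently from a given finite list. Let $\kappa$ be the largest spectral radius of a matrix in the set. For a positive rational $\eta$, we have $\kappa<\eta$ if and only if some vector $v>0$ satisfies $Mv<\eta v$ for all $M$ in the set. This can be decided in polynomial time from $\eta$ and the lists.

**Upper bound.** Let $\phi$ be satisfiable, and construct a deterministic Rabin automaton for it in doubly exponential time [25]. Turn it into an NBA in the usual way. The NBA starts in a non-accepting copy, and may jump to a copy for one Rabin pair, from which the states forbidden by that pair are deleted. It is deterministic on its live states. For a live state $p$, let $\delta(p,w)$ be the state reached on $w$, and leave it undefined unless it lies in the SCC of $p$.

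Let $\pi$ assign an output valuation $\pi(p,x)$ to each live state $p$ and each $x\in\Gamma$. Put
$$M_\pi(p,q)=\#\{x\in\Gamma:\delta(p,x\cup\pi(p,x))=q\},\qquad\kappa=\max_\pi\rho(M_\pi).$$
The rows are chosen independently from lists of constant length. We show that $W(\phi)=\log_r\kappa$.

The controller that follows $\pi$ from $q$ shows that $N_b(q,q)\ge M_\pi^b(q,q)$. By Theorem 3, $M_\pi^b(q,q)\le r^{bW(\phi)}$ for all $b$ and $q$. Hence $\kappa\le r^{W(\phi)}$.

For the converse, take a rational $\eta>\kappa$ and a vector $v$ as above. Induction on $b$, using Lemma 1(a), gives for every controller $f$
$$\sum_{u\in\Gamma^b}v\big(\delta(p,f[u])\big)\le\eta^b\,v(p),$$
where undefined terms count as zero. Thus $N_b(p,q)\le\eta^bv(p)/v(q)$ on every edge of $G_b$. Multiplying along a cycle gives $\lambda_b\le\log_r\eta$. Letting $b\to\infty$ and $\eta\to\kappa$ yields $W(\phi)\le\log_r\kappa$.

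Regarded as a specification, $\psi$ has $W(\psi)=\dim L(\psi)$. The same construction therefore gives $\dim L(\psi)=\log_r\kappa'$. For an unsatisfiable formula we take $\kappa$ or $\kappa'$ to be $1$.

Both numbers are eigenvalues of nonnegative integer matrices with row sums at most $r$ and order at most some doubly exponential $D$. So $\kappa-\kappa'$ is an algebraic integer of degree at most $D^2$, whose conjugates have modulus at most $2r$. If it is nonzero, its norm has absolute value at least $1$, and hence $|\kappa-\kappa'|\ge(2r)^{-D^2}$. Binary search with the test above determines both numbers to a quarter of this precision in time polynomial in $D$. This decides whether $\kappa=\kappa'$.

**Lower bound.** The formula $\mathit{true}$ is a weakest assumption for $\phi$ exactly when $\phi$ is realizable. Realizability is 2EXPTIME-hard [24], and we only need to transfer this to a fixed input $a$ and output $y$.

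Given a formula with $k$ inputs and $k$ outputs, represent one step by a block of $T=3k+2$ steps. In the first $k+1$ steps $y$ is true. In the next $k$ steps $y$ is false and $a$ supplies the inputs. In the next $k$ steps $y$ supplies the outputs, and in the last step $y$ is false. This format constrains only $y$, and it is expressed as in (3) with $\mu=\bigwedge_{i=0}^k\mathsf X^iy$.

Write the given formula using $\mathsf X$ and $\mathsf U$. Replace each variable by the corresponding $\mathsf X^ia$ or $\mathsf X^iy$, each $\mathsf X$ by $\mathsf X^T$, and each $\chi_1\,\mathsf U\,\chi_2$ by $(\mu\to\chi_1)\,\mathsf U\,(\mu\wedge\chi_2)$. The conjunction of the result with the format has polynomial size. It is realizable exactly when the given formula is. ∎
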